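# Global convergence of the EM algorithm with confounders missing not at random

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects remain identifiable with confounders missing not at random if the missingness is outcome-independent and a completeness condition holds. The identifying equation is linear, but the likelihood is not concave. We ask whether the EM algorithm finds the identified solution, and show that the answer depends on the number of missingness patterns. With one incomplete pattern, the algorithm maximizes the population likelihood globally. With any two incomplete patterns, however rare, the likelihood can have spurious maxima, and the algorithm started from the complete cases can give the average causal effect the wrong sign. If the conditional probability of a complete record exceeds $1-1/e$, imposing this bound in the M-step restores global convergence for any number of patterns.

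*Keywords*: Completeness; Kullback–Leibler divergence; Local maximum; Outcome-independent missingness

## 1 Introduction

Observational studies rely on adjustment for confounders, and the chance that a confounder is recorded often depends on its value. Yang, Wang and Ding (2019), extending Ding and Geng (2014), showed that causal effects can still be identified if the missingness is independent of the outcome given the treatment and confounders. They reduced identification to a linear integral equation. For estimation with several confounders they turned to the likelihood, maximized by a fractional imputation version of the EM algorithm (Dempster et al., 1977). Related work on identification and estimation includes Miao and Tchetgen Tchetgen (2018), Sun and Liu (2021) and Zuo et al. (2026).

Identification makes the global maximum of the population likelihood unique, but an algorithm need not reach it. EM has long been used with nonignorable missingness (Baker and Laird, 1988; Ibrahim et al., 1999), where its limit can depend on the start (Zhou et al., 2010). General theory gives only stationary points (Wu, 1983). For regression with covariates missing completely at random, Balakrishnan et al. (2017) proved local convergence. Global convergence holds for convex models (Csiszár and Tusnády, 1984), including integral equations with a known kernel (Vardi and Lee, 1993). Among nonconvex models, it holds for balanced mixtures of two Gaussians with known covariance (Xu et al., 2016) and fails for three (Jin et al., 2016). Under outcome-independent missingness the kernel is the outcome distribution, which is refitted to the imputed data at every step. We know of no global result for this nonconvex model.

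We determine exactly which sets of missingness patterns are safe for discrete data. With one incomplete pattern, spurious maxima never occur and EM converges globally. For every larger set of patterns, both statements fail on an open set of identified distributions. We then show that a floor on the fitted probability of a complete record repairs the algorithm. Our population convergence bounds also hold for continuous variables, and do not depend on dimension or smoothness.

## 2 Setup and assumptions

### 2.1 Causal effects and outcome-independent missingness

Let $A\in\{0,1\}$ be the treatment, $X=(X_1,\ldots,X_p)$ the confounders, and $Y=Y(A)$ an outcome with bounded range. The average causal effect is $\tau=E\{Y(1)-Y(0)\}$. The pattern $R\in\{0,1\}^p$ indicates which confounders are observed, and $R=r$ splits $X$ into an observed part $X_r$ and a missing part $X_{\bar r}$. Every pattern other than $1_p$ is called incomplete. Densities are taken with respect to a $\sigma$-finite product measure $\nu$, omitted from integrals over all variables. The following assumptions are those of Yang et al. (2019).

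**Assumption 1.** $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$, and $\mathrm{pr}(A=1\mid X)$ is bounded away from $0$ and $1$.

**Assumption 2 (Outcome-independent missingness).** $R\perp\!\!\!\perp Y\mid(A,X)$.

**Assumption 3.** $\mathrm{pr}(R=1_p\mid A,X)>c_3>0$ almost surely.

**Assumption 4 (Bounded completeness).** For $a=0,1$, if $\phi$ is bounded and $\int\phi(x)f(A=a,x,y,R=1_p)\,\mathrm d\nu(x)=0$ for almost all $y$, then $\phi(X)=0$ almost surely.

We call the data discrete if $X$ and $Y$ take finitely many values and every value of $X$ has positive probability in each arm. Assumption 4 then says that, in each arm, the outcome distributions at the different values of $X$ are linearly independent.

### 2.2 The likelihood and the EM algorithm

Under Assumption 2 the full-data density is $\mathrm{pr}(R\mid A,X)f(Y\mid A,X)\mathrm{pr}(A\mid X)f(X)$. We leave all four factors unrestricted. The likelihood then separates over the treatment arms, so we fix an arm and condition on it.

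Let $\mathcal R$ be the set of patterns occurring in this arm, and abbreviate the subscript $1_p$ to $1$. The parameter is $\theta=(q,h)$, where $q_r(x)$ is the density of $(R,X)$ and $h(y\mid x)$ is the outcome density. The full-data and observed-data densities are
$$
f_\theta(r,x,y)=q_r(x)h(y\mid x),\qquad g_r(x_r,y)=\int q_r(x)h(y\mid x)\,\mathrm d\nu(x_{\bar r}).
$$
Stars denote true values, and $\tau(\theta)$ is the causal effect implied by the fits in the two arms. Define the Kullback–Leibler divergences
$$
F(\theta)=\mathrm{KL}(g^*\,\|\,g),\qquad D(\theta)=\mathrm{KL}(f^*\,\|\,f_\theta).
$$
Then $F\le D$, and $F$ is the gap between the population log-likelihood and its maximum. A spurious maximum of the likelihood is a local minimizer of $F$ with $0<F<\infty$.

Let $\pi(x)=q_1(x)/\sum_rq_r(x)$ be the fitted probability of a complete record. For $0\le c\le c_3$, the set $\Theta_c=\{\theta:\pi\ge c\}$ contains the truth. The E-step completes the observed distribution to
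$$
P_r(x,y)=q_r(x)h(y\mid x)\frac{g_r^*(x_r,y)}{g_r(x_r,y)}.
$$
Put $J=\sum_rP_r$, $t_r(x)=\int P_r\,\mathrm d\nu(y)$ and $t_+=\sum_rt_r$. The M-step minimizes $\mathrm{KL}(P\,\|\,f_{\theta'})$ over $\Theta_c$. By the chain rule, its solution is
$$
h'=\frac J{t_+},\qquad \pi'=\max\Big(\frac{t_1}{t_+},c\Big),\qquad q_1'=\pi't_+,\qquad q_r'=(1-\pi')t_+\frac{t_r}{t_+-t_1}\quad(r\ne1_p).\tag{1}
$$
Here $0/0=0$, except that $h'$ is an arbitrary density where $t_+=0$. The choice $c=0$ is the ordinary EM algorithm, with $q_r'=t_r$. We always have $P_1=q_1^*h^*$ and
$$
F(\theta')\le\mathrm{KL}(P\,\|\,f_{\theta'})\le\mathrm{KL}(P\,\|\,f_\theta)=F(\theta).\tag{2}
$$

Write $\theta_k$ for the iterates. A start is admissible if $\theta_0\in\Theta_c$ and $D(\theta_0)<\infty$. The complete-case start is
$$
h_0=f(y\mid x,R=1_p),\qquad q_{r,0}=\mathrm{pr}(R=r)f(x\mid R=1_p).
$$
Its first E-step imputes from the complete cases with the same $(X_r,Y)$. Because $q_r^*/q_{r,0}\le1/\{c_3\mathrm{pr}(R=r)\}$, it is admissible, with $D(\theta_0)\le\log(|\mathcal R|/c_3)$.

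## 3 Global convergence with one incomplete pattern

### 3.1 A one-step inequality

If $h$ is held at its true value, then $D(\theta')\le D(\theta)-F(\theta)$. This inequality is classical; see Csiszár and Tusnády (1984) and Clason et al. (2018, Proposition 4.3). Our strategy is to bound the damage done by refitting $h$.

For $v\ge0$ and $m>0$, Taylor's formula gives
$$
d(v,m)=v\log\frac vm-v+m=(v-m)^2\int_0^1\frac{1-s}{m+s(v-m)}\,\mathrm ds,
$$
and we set $d(0,0)=0$. Hence, for $v\in[0,1]$ and $m\in(0,1]$,
$$
(v-m)^2/2\le d(v,m)\le(v-m)^2/m.\tag{3}
$$
The same formula shows that $d(v,m)/d(1-v,1-m)$ decreases in $v$ for $0<m<1$. Evaluating it at $v=0$ gives
$$
d(v,m)\le\gamma(m)\{d(v,m)+d(1-v,1-m)\},\qquad\gamma(m)=\frac m{-\log(1-m)}.\tag{4}
$$
The function $\gamma$ decreases from $\gamma(0)=1$ to $\gamma(1)=0$.

**Lemma 1.** *Under Assumptions 2 and 3, let $\theta$ be admissible. Put $v=P_1/J$ and $B=\int J\,d(v,\pi)$. Let $\lambda=1$ if there is at most one incomplete pattern, and $\lambda=c_3$ otherwise. Then*
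$$
F(\theta)\ge B+\int J\,d(1-v,1-\pi),\tag{5}
$$
$$
D(\theta')\le D(\theta)-F(\theta)+B/\lambda.\tag{6}
$$
*In particular, if $\pi\ge m>0$, then*
$$
D(\theta')\le D(\theta)-\{1-\gamma(m)/\lambda\}F(\theta).\tag{7}
$$

*Proof.* Given $(X,Y)$, a record is complete with probability $v$ under $P$ and with probability $\pi$ under $f_\theta$. The divergence between these two Bernoulli laws is $d(v,\pi)+d(1-v,1-\pi)$. Since $F(\theta)=\mathrm{KL}(P\,\|\,f_\theta)$, the chain rule gives (5).

Let $h_r=P_r/t_r$ and $\Lambda(x)=\mathrm{KL}\{h^*(\cdot\mid x)\,\|\,h'(\cdot\mid x)\}$. Because $P/f_\theta=g^*/g$, the chain rule also gives
$$
D(\theta)-F(\theta)=\mathrm{KL}(f^*\,\|\,P)=\mathrm{KL}(q^*\,\|\,t)+\sum_{r\ne1_p}\int q_r^*\,\mathrm{KL}(h^*\,\|\,h_r).\tag{8}
$$
Passing from $t$ to $q'$ changes neither the law of $X$ nor that of $R$ given $X$ and $R\ne1_p$. It can only raise the probability of a complete record to $c\le\pi^*$, which moves it towards the truth. Therefore
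$$
D(\theta')=\mathrm{KL}(q^*\,\|\,q')+\sum_r\int q_r^*\Lambda\le\mathrm{KL}(q^*\,\|\,t)+\sum_r\int q_r^*\Lambda.\tag{9}
$$
By the homogeneity of $d$,
$$
B=\int d(q_1^*h^*,\pi t_+h')=\int d(q_1^*,\pi t_+)+\int q_1^*\Lambda\ge\int q_1^*\Lambda.\tag{10}
$$
Assumption 3 gives $\sum_rq_r^*\le q_1^*/c_3$, so (8)–(10) imply (6) with $\lambda=c_3$.

If $r$ is the only incomplete pattern, then $h'(\cdot\mid x)$ is a mixture of $h^*(\cdot\mid x)$ and $h_r(\cdot\mid x)$. Convexity gives $\Lambda\le\mathrm{KL}(h^*\,\|\,h_r)$. The term for pattern $r$ in (9) is thus absorbed by the last term of (8), which proves (6) with $\lambda=1$. Finally, (4) and (5) give $B\le\gamma(m)F(\theta)$ when $\pi\ge m$, and (7) follows. ∎

### 3.2 Convergence of the likelihood

With one incomplete pattern, no EM step moves the fitted full-data distribution further from the truth.

**Theorem 1.** *Under Assumptions 2 and 3, suppose that the arm has at most one incomplete pattern. For any $c\in[0,c_3]$ and any admissible start, $D(\theta_k)$ is nonincreasing, and*
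$$
F(\theta_k)\le\frac{3D(\theta_0)}{\epsilon k}+\epsilon\log\frac e\epsilon\qquad(k\ge1;\ 0<\epsilon\le1/e).
$$
*Thus $F(\theta_k)=O\{(k^{-1}\log k)^{1/2}\}$. If $c>0$ or the data are discrete, then $F(\theta_k)=O(1/k)$.*

*Proof.* Let $B_k$ be the value of $B$ at $\theta_k$, and let $G_k=F(\theta_k)-B_k$. By (3), (5) and (6),
$$
D(\theta_k)-D(\theta_{k+1})\ge G_k\ge\frac12\int J(v-\pi_k)^2\ge0.
$$
By (3), the region $\{\pi_k\ge\epsilon\}$ contributes at most $2G_k/\epsilon$ to $B_k$. On its complement we use $d(v,\pi)\le v\log(1/\pi)+\pi$. For $k\ge1$, (1) gives
$$
\int Jv\,\mathrm d\nu(y)=q_1^*\le q_{1,k}=\pi_k\sum_rq_{r,k}.
$$
The complement therefore contributes at most $\epsilon\log(1/\epsilon)+\epsilon$. Hence $F(\theta_k)\le3G_k/\epsilon+\epsilon\log(e/\epsilon)$. Averaging over the first $k$ iterates and using (2) proves the bound, and $\epsilon=(k\log k)^{-1/2}$ gives the first rate.

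For $k\ge1$ we have $\pi_k\ge c$, and also $\pi_k\ge\min_xq_1^*(x)>0$ for discrete data. Summing (7) and using (2) gives the second rate. ∎

Nonignorable models often have maxima on the boundary of the parameter space (Baker and Laird, 1988), where $D$ may be infinite. The next result covers these points too. Its proof is in the Supplementary Material.

**Proposition 1.** *Under Assumptions 2 and 3, with discrete data and one incomplete pattern, the likelihood has no spurious maximum on $\Theta_0$.*

### 3.3 Convergence of the average causal effect

Completeness has played no role so far. It converts convergence of the likelihood into convergence of the causal effect.

**Proposition 2.** *Under Assumptions 1–4, suppose that $c>0$ or the data are discrete. If $F(\theta_k)\to0$ in both arms, then $\tau(\theta_k)\to\tau$.*

*Proof.* For $k\ge1$, $\pi_k$ is bounded away from zero, so the odds $\xi_{r,k}=q_{r,k}/q_{1,k}$ are uniformly bounded. By Pinsker's inequality, $g_{r,k}\to g_r^*$ in $L_1$ for every $r$. The case $r=1_p$ shows that $q_{r,k}h_k-\xi_{r,k}q_1^*h^*\to0$ in $L_1$. The other cases then give
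$$
\int(\xi_{r,k}-\xi_r^*)q_1^*h^*\,\mathrm d\nu(x)\to0\quad\text{in }L_1.
$$
Every weak limit point of $\xi_{r,k}$ in $L_2(q_1^*)$ is bounded, and so equals $\xi_r^*$ by Assumption 4. Hence $\int\phi\,q_{r,k}\to\int\phi\,q_r^*$ for every bounded $\phi(x)$, including the true conditional effect $E\{Y(1)-Y(0)\mid X=x\}$.

It remains to replace the true conditional effect by the fitted one. In each arm, $\int q_1^*|h_k-h^*|\le2\int|g_{1,k}-g_1^*|\to0$. By Assumptions 1 and 3, the fitted conditional effect, which is bounded, converges to the true one in $L_1$ of the law of $X$. Moreover, $q_{r,k}$ is within $o(1)$ in $L_1$ of $\xi_{r,k}q_1^*$, which is at most a constant multiple of $f(x)$. The replacement therefore changes the integral by $o(1)$. ∎

## 4 Multiple incomplete patterns

### 4.1 Spurious maxima

With two incomplete patterns, the records imputed for each can distort the outcome model at the confounder values where the other belongs. The simplest instance resembles label switching in mixture models.

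**Example 1.** Let $X_1$ and $X_2$ be independent fair binary variables, and let $Y$ be the parity of $X_1+X_2$. A record is complete with probability $b$. Otherwise $X_1$ is missing if $X_1+X_2$ is even, and $X_2$ is missing if it is odd. Imputing every missing value wrongly gives a fixed point of EM, at which the fitted probability that $Y$ equals the parity is $b$. To first order, an EM step multiplies any small mass on the correct value by $b/(1-b)$. The fixed point is attracting if $b<1/2$.

This example needs most records to be incomplete, which suggests that rare missingness is harmless. The following theorem shows otherwise.

**Theorem 2.** *Let $\mathcal R$ contain $1_p$ and at least two other patterns, and let $0<c_3<1$. There are finite supports for $X$ and $Y$, and a nonempty open subset of the outcome-independent model with pattern set $\mathcal R$, on which Assumptions 1–4 hold and:*

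*(i) the likelihood has a spurious maximum;*

*(ii) ordinary EM from the complete-case start satisfies $\tau<0<\inf_{k\ge2}\tau(\theta_k)$;*

*(iii) with probability tending to one as $n\to\infty$, the same algorithm applied to a random sample of size $n$ gives estimates above a fixed positive constant at every iteration $k\ge2$.*

The proof is in the Supplementary Material. The idea is that even a few incomplete records can outnumber the complete cases at a rare confounder value, once they are all imputed there. Theorem 1 and Propositions 1 and 2 show that two incomplete patterns are necessary for this failure.

### 4.2 A floor on the fitted probability of a complete record

In the construction behind Theorem 2, the truth satisfies Assumption 3 but the fit violates it badly. Imposing the assumption on the fit costs only the maximum in (1).

**Theorem 3.** *Under Assumptions 2 and 3, suppose that $c_3>1-1/e$. Let $c=1-1/e$, or more generally let $c\le c_3$ satisfy $\gamma(c)<c_3$. For any set of patterns and any admissible start, $D(\theta_k)$ is nonincreasing, and*
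$$
F(\theta_k)\le\frac{D(\theta_0)}{(k+1)\{1-\gamma(c)/c_3\}}.
$$
*If Assumptions 1 and 4 also hold, then $\tau(\theta_k)\to\tau$.*

*Proof.* We have $\gamma(1-1/e)=1-1/e<c_3$. Every iterate satisfies $\pi_k\ge c$. Sum (7) with $m=c$ and use (2) to obtain the bound. Proposition 2 gives the last statement. ∎

The next proposition, proved in the Supplementary Material, shows how far the constant can be lowered.

**Proposition 3.** *Consider discrete data satisfying Assumptions 2 and 3, and let $0\le c\le c_3$.*

*(a) If $c_3<1-1/e$, there are a distribution and an admissible $\theta$ with $D(\theta')>D(\theta)$.*

*(b) If $c_3<1/2$, there is a distribution satisfying Assumption 4 whose likelihood has a spurious maximum on $\Theta_c$, and for which EM fails to converge to the truth from some admissible starts.*

*(c) If $c>5/9$, the likelihood has no spurious maximum on $\Theta_c$, for any set of patterns.*

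Thus $1-1/e$ is the exact threshold for monotone approach to the truth. We have not determined the other two thresholds exactly. That for global convergence lies in $[1/2,\,1-1/e]$, and that for the absence of spurious maxima lies in $[1/2,\,5/9]$.

## 5 Estimation of the average causal effect

For a random sample of discrete data, the algorithm replaces $g^*$ by the empirical distribution $\hat g$. The empirical integral equation may have no solution, but the global guarantees survive.

**Theorem 4.** *Under Assumptions 1–4, suppose that the data are discrete and that $f^*(r,x,y)>0$ for all $x$, $y$ and $r\in\mathcal R$. Let $0\le c\le c_3$. Suppose that each arm has at most one incomplete pattern, or that $\gamma(c)<c_3$. With probability tending to one, the sample likelihood has a unique maximizer $\hat\theta$ on $\Theta_c$, and EM converges to $\hat\theta$ from every strictly positive start in $\Theta_c$. The estimator $\tau(\hat\theta)$ is asymptotically normal and efficient.*

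*Proof.* Let $\hat F(\theta)=\mathrm{KL}(\hat g\,\|\,g)$ and $\epsilon_n=\max|\log(\hat g/g^*)|$, which tends to zero almost surely. From a given $\theta$, the sample and population E-steps differ by a factor of at most $\exp(\epsilon_n)$ in each cell. By (1), the two updated full-data densities differ by a factor of at most $\exp(5\epsilon_n)$.

For large $n$ and $k\ge1$, the sample iterates $\hat\theta_k$ have $\pi\ge\max\{c,\min_xq_1^*(x)/2\}$. Hence (7) gives a constant $\kappa>0$, independent of the start, such that
$$
D(\hat\theta_{k+1})\le D(\hat\theta_k)-\kappa F(\hat\theta_k)+5\epsilon_n.
$$
Since $0\le D(\hat\theta_k)<\infty$, we obtain $\liminf_kF(\hat\theta_k)\le5\epsilon_n/\kappa$. Because $g^*$ is positive and $\hat F(\hat\theta_k)$ is nonincreasing, $\lim_k\hat F(\hat\theta_k)=o(1)$ as $n\to\infty$, uniformly over starts.

The equation $g=g^*$ forces $q_1=q_1^*$ and $h=h^*$, and then $q_r=q_r^*$ by Assumption 4. By compactness, all limit points of the iterates and all minimizers of $\hat F$ lie within $o(1)$ of $\theta^*$, which is an interior point of $\Theta_c$.

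The same argument shows that the derivative of $\theta\mapsto g$ at $\theta^*$ is injective, so the Fisher information is nonsingular. For large $n$, $\hat F$ is therefore strictly convex on a fixed ball around $\theta^*$, and its minimizer $\hat\theta$ is its only stationary point there. At a limit point of the iterates, continuity forces equality in the sample version of (2). That point then minimizes a smooth majorant of $\hat F$ which touches $\hat F$ there, so it is stationary and equals $\hat\theta$. Normality and efficiency follow from standard likelihood theory. ∎

**Remark 1.** Our results concern the unrestricted model, and do not cover parametric restrictions on its factors. For continuous variables they are population statements, and with $c=0$ they give convergence of the likelihood only. Theorem 2 uses very unequal cell probabilities and does not say how often failure occurs in practice. For discrete data, solving the linear equation of Yang et al. (2019) by least squares still gives a consistent start. Theorem 2 shows that the complete-case fit cannot replace it.

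# Supplementary material

## S1 Proofs

The data are discrete throughout. Put $w_r=g_r^*/g_r$, with $w_r=0$ where $g_r^*=0$. Let $E_x$ denote expectation over $y\sim h(\cdot\mid x)$, and let $\omega_r(x)=E_xw_r$, so that $t_r=q_r\omega_r$.

### S1.1 Proofs of Propositions 1 and 3(c)

Let $\theta$ be a local minimizer of $F$ on $\Theta_c$ with $F(\theta)<\infty$. The M-step objective is convex in $(q,h)$, lies above $F$, and touches $F$ at $\theta$. Hence $\theta$ is its minimizer (1), and so
$$
\sum_rq_r(x)(w_r-1)=0\quad\text{whenever }h(y\mid x)>0.\tag{S1}
$$
The derivative of $F$ from $q$ towards a feasible $\tilde q$ is $1-\sum\tilde q_r\omega_r$, and must be nonnegative. Taking $\tilde q$ concentrated at one $x$ gives
$$
\omega_1\le1,\qquad c\,\omega_1+(1-c)\omega_r\le1.\tag{S2}
$$

*Proof of Proposition 1.* Here $c=0$, so $q_1=q_1^*$, $h^*=hw_1$ and $\omega_r\le1$. Let $\xi=q_r/q_1$. By (S1), $w_1=1-\xi(w_r-1)$, and $\omega_r=1$ wherever $\xi>0$. Therefore
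$$
\sum_yh^*w_r=E_x(w_1w_r)=\omega_r-\xi E_x(w_r-1)^2\le1.
$$
Summing against $q_r^*$ gives $\sum g_r^*w_r\le\sum g_r^*$. Since $\sum g_r=\sum g_r^*$, this says that $\sum g_r(w_r-1)^2\le0$. Thus $g_r=g_r^*$, and (S1) gives $g_1=g_1^*$. ∎

*Proof of Proposition 3(c).* Let $M=(1-c)/c<4/5$. Define the convex function
$$
\psi(w)=2w^{3/2}-3w+1=(w-1)^2\frac{2w^{1/2}+1}{(w^{1/2}+1)^2},
$$
and put $\Psi=\sum_{r\ne1_p}\sum g_r\psi(w_r)$ and $Q=\sum_xq_1E_x(w_1-1)^2$.

We evaluate $S=2\sum_{r\ne1_p}\sum g_r^*(w_r^{1/2}-1)$ in two ways. From $g_r^*=g_rw_r$ and (S1),
$$
S=\Psi+\sum_xq_1(1-\omega_1).
$$
On the other hand, $q_r^*h^*=\xi_r^*q_1hw_1$, where $\xi_r^*=q_r^*/q_1^*$ and $\sum_{r\ne1_p}\xi_r^*\le M$. Also
$$
2w_1(w_r^{1/2}-1)\le(w_1-1)^2+w_r-1,
$$
and (S2) gives $\omega_r-1\le(1-\omega_1)/M$, whose right side is nonnegative. Hence $S\le MQ+\sum_xq_1(1-\omega_1)$, that is, $\Psi\le MQ$.

For a lower bound, let $\Xi=\sum_{r\ne1_p}q_r/q_1\le M$. Where $\Xi=0$, (S1) gives $w_1=1$. Elsewhere put $z=(1+1/\Xi)^{1/2}>3/2$. By (S1), the $q_r$-weighted mean of $w_r$ over the incomplete patterns is $\bar w=1+(1-w_1)/\Xi\le z^2$. Since $\psi(w)/(w-1)^2$ is decreasing, Jensen's inequality gives
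$$
\sum_{r\ne1_p}\frac{q_r}{q_1}\psi(w_r)\ge\Xi\,\psi(\bar w)\ge(w_1-1)^2\frac{(z-1)(2z+1)}{z+1}\ge\frac45(w_1-1)^2.
$$
Thus $4Q/5\le\Psi\le MQ$. It follows that $Q=\Psi=0$, and so $g=g^*$. ∎

### S1.2 A trapping lemma

For $c=0$, every update sets $q_1=q_1^*$, so EM is a map on $\vartheta=(h,q_r:r\ne1_p)$. The map is equivariant under rescaling of all masses, so we need not normalize them.

A cell is a value of $X$, and a fibre of $r$ is a set of all cells with a common $x_r$. A filling assigns all the pattern-$r$ records in each fibre to one cell of that fibre, for each incomplete $r$. Let $\vartheta^\circ$ be the M-step fit to the filled data. Call $(r,x)$ vacant if $q_r^\circ(x)=0$, and let $V(\vartheta)$ be the sum of $q_r(x)$ over the vacant pairs.

**Lemma S1.** *Suppose that $\omega_r(x)<1$ at $\vartheta^\circ$ for every vacant pair. There are $C>0$ and $\kappa<1$ such that, for all small $\delta$, the update of any point of*
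$$
N=\{\vartheta:\|\vartheta-\vartheta^\circ\|_\infty\le\delta,\ V(\vartheta)\le\delta/(2C)\}
$$
*satisfies $\|\vartheta'-\vartheta^\circ\|_\infty\le\delta/2$ and $V(\vartheta')\le\kappa\delta/(2C)$.*

*Proof.* At $\vartheta^\circ$, $g_r>0$ wherever $g_r^*>0$, so the update is smooth nearby. Since $q_r'=q_r\omega_r$, continuity gives $V(\vartheta')\le\kappa V(\vartheta)$ near $\vartheta^\circ$. If $V(\vartheta)=0$, the E-step reproduces the filling and $\vartheta'=\vartheta^\circ$. Smoothness then gives $\|\vartheta'-\vartheta^\circ\|_\infty\le CV(\vartheta)$. ∎

We use two consequences. First, EM still maps $N$ into its relative interior after a small change in the observed masses. Indeed, the contributions of the values $(r,x_r,y)$ already present vary continuously, uniformly on $N$. New values contribute at most their total mass, however they are imputed. The denominators $t_+\ge q_1^*$ stay bounded away from zero.

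Second, if EM maps $N$ into its relative interior, then $N$ contains a local maximum of the likelihood. To see this, note that $\sum(g^*\log g-g)$ equals the log-likelihood up to a constant at normalized parameters. It is the sum of a function of $q_1$, maximized at $q_1^*$, and an upper semicontinuous function of $\vartheta$ that EM does not decrease. Maximizing the latter over the compact set $N$ and applying one update gives a normalized maximizer in the relative interior.

### S1.3 Proof of Theorem 2

Fix two incomplete patterns $r,s\in\mathcal R$. Steps 1–3 construct the treated arm, with all other incomplete patterns having mass zero.

*Step 1: the cells.* Let every confounder take values in $\{0,\ldots,4\}$. We use four types of core cell, $H_r,L_r,H_s,L_s$, and two types of filter cell, $O_r,O_s$. These cells vary in two coordinates $i$ and $j$, and their other coordinates are zero.

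Suppose first that neither pattern's set of missing coordinates contains the other's. Choose $i$ missing only in $r$ and $j$ missing only in $s$. For $x_i,x_j\le3$, let $x_i+x_j$ modulo $4$ determine the core type. Cells with $x_i=4$ and $x_j\le3$ have type $O_r$, and cells with $x_j=4$ and $x_i\le3$ have type $O_s$.

Otherwise, label the patterns so that $j$ is missing in both and $i$ only in $r$. Give the five cells with $x_i=0$ the four core types and the type $O_s$. Give one cell with $x_i=1$ the type $O_r$.

In both cases, a fibre of $r$ or $s$ that meets the core contains exactly one cell of each core type. Such a fibre of $s$ contains one $O_s$ and no $O_r$. Such a fibre of $r$ contains one $O_r$ and at most one $O_s$.

The outcome has four main levels $y_r,z_r,y_s,z_s$ and three further levels $u_r,u_s,y_0$. We add unused levels until there are at least as many levels as cells. Write $[y]$ for the point mass at $y$, and $U$ for the uniform law on the main levels.

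*Step 2: a trap.* Choose $\epsilon\in(0,1]$ with $1/(1+\epsilon)>c_3$. Then choose $\zeta>0$ and $\beta>0$ such that
$$
(1-\zeta)(1+\epsilon)>1,\qquad\beta<(1-\epsilon\beta)\zeta/2.\tag{S3}
$$
For a small $\alpha>0$, specify the core cells as follows.

| Type | Complete mass | Incomplete mass | Pattern | Outcome law |
|---|---|---|---|---|
| $H_r$ | $(1-\epsilon\beta)/\epsilon$ | $1-\epsilon\beta$ | $r$ | $(1-\zeta)[y_r]+\zeta[z_r]$ |
| $L_r$ | $\beta$ | $\epsilon\beta$ | $r$ | $(1-\alpha)[y_s]+\alpha U$ |
| $H_s$ | $(1-\epsilon\beta)/\epsilon$ | $1-\epsilon\beta$ | $s$ | $(1-\zeta)[y_s]+\zeta[z_s]$ |
| $L_s$ | $\beta$ | $\epsilon\beta$ | $s$ | $(1-\alpha)[y_r]+\alpha U$ |

Every other cell has complete mass $1$, outcome $y_0$ and no incomplete records. Assumptions 2 and 3 hold.

Fill the pattern-$r$ records into $L_s$ and the pattern-$s$ records into $L_r$. Each fibre of $r$ that meets the core has pattern-$r$ mass $1$, with outcome law $\Gamma_r$, say. Then
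$$
h^\circ(\cdot\mid L_s)=\frac{\Gamma_r+\beta h^*(\cdot\mid L_s)}{1+\beta},\qquad w_r=\frac{\Gamma_r}{h^\circ(\cdot\mid L_s)},
$$
and symmetrically for $s$. At cells of types other than $L_r$ and $L_s$, $h^\circ=h^*$.

Let $G=(1-\epsilon\beta)(1-\zeta)$. As $\alpha\to0$, the values of $w_r/(1+\beta)$ at $y_r,z_r,y_s,z_s$ tend to
$$
\frac G{G+\beta},\qquad1,\qquad1,\qquad\frac\epsilon{1+\epsilon}\le\frac12.
$$
The limits of $\omega_r$ at the vacant core cells therefore satisfy
$$
\omega_r(H_r)=(1+\beta)\Big\{1-\frac{(1-\zeta)\beta}{G+\beta}\Big\},\qquad\omega_r(H_s)\le(1+\beta)\Big(1-\frac\zeta2\Big),\qquad\omega_r(L_r)\le1+\beta-\frac{(1-\epsilon\beta)\zeta}2.
$$
The first is below $1$ exactly when $(1-\zeta)(1+\epsilon)>1$. The other two are below $1$ by the second inequality in (S3). The same holds with $r$ and $s$ exchanged, and $\omega=0$ at all other vacant pairs. Fix $\alpha$ small enough that Lemma S1 applies.

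Fix a cell $x^\circ$ of type $L_s$. Since $h^\circ(\cdot\mid x^\circ)\ne h^*(\cdot\mid x^\circ)$, we can give the outcome levels distinct numerical values so that the first law has the larger mean, by $4\Delta>0$, say. Take $N$ from Lemma S1 so small that the fitted mean at $x^\circ$ exceeds the true mean by at least $3\Delta$ throughout $N$.

*Step 3: reaching the trap from the complete-case start.* For a small $\eta>0$, modify the distribution as follows.

1. Mix $[u_r]$ into the outcome law of $L_s$ with weight $\eta$, and into that of $H_r$ with weight $\eta^2$. Do the same with $r$ and $s$ exchanged.
2. Give each $O_s$ complete mass $\eta^{-3}$ at $u_r$ and at each main level. Give each $O_r$ complete mass $\eta^{-7}$ at $u_s$ and at each main level.
3. Give every cell outside the core complete mass $\eta^{-14}$ at $y_0$.

Assumptions 2 and 3 still hold. Uniformly on $N$, the updates of the incomplete masses and of $h$ at core cells change by $O(\eta)$. At every other cell the updated $h$ is $[y_0]+O(\eta^7)=h^\circ+O(\eta^7)$. Thus EM still maps $N$ into its relative interior when $\eta$ is small.

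The first E-step allocates a record with outcome $y$ within its fibre in proportion to the complete masses at $y$. The pattern-$s$ records with outcome $u_s$ have mass of order $\eta^2$, and all but a fraction $O(\eta)$ of them go to $L_r$. The other pattern-$s$ records go to $O_s$, apart from a mass $O(\eta^3)$.

The pattern-$r$ records with outcome $u_r$ give $L_s$ a mass of order $\eta^2$ if the fibre contains no $O_s$, and of order $\eta^2\cdot\eta\cdot\eta^3=\eta^6$ if it does. They give $H_r$ a mass smaller by a factor $O(\eta)$. The other pattern-$r$ records give the core a mass $O(\eta^7)$, because $O_r$ absorbs them.

After one update, therefore, the cell chosen by the filling in each fibre has mass at least of order $\eta^6$ for that pattern. The other core cells in the fibre have $O(\eta)$ times as much. At core cells, $h_1$ tends to the law in the table, which is positive at every main level for $L_r$ and $L_s$. Outside the core, the incomplete masses are $O(1)$, and $h_1(y\mid x)=O(\eta^7)$ at the main levels.

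The second E-step thus sends a fraction $1-O(\eta)$ of the records at each main level to the chosen cell. The remaining incomplete records have mass $O(\eta)$. Hence $\vartheta_2\to\vartheta^\circ$ as $\eta\to0$. Fix $\eta$ so small that $\vartheta_2$ is in the relative interior of $N$, and the excess of the fitted mean at $x^\circ$ is at least $2\Delta$ on $N$.

*Step 4: the sign of the effect.* Let $\mathrm{pr}(A=1)=1/2$. Let the control arm have no incomplete records, and an outcome independent of $X$ with mean $\mu_0$. Give its confounders a positive distribution, so concentrated at $x^\circ$ that the fitted minus the true treated regression, averaged over the controls, is at least $\Delta$ on $N$.

Every EM update reproduces the observed mean outcome of the treated. For $k\ge2$, the fitted mean of $Y(1)$ therefore exceeds $E\{Y(1)\}$ by at least $\Delta/2$. In particular, $\mu_0=E\{Y(1)\}+\Delta/4$ is an attainable mean. This choice gives $\tau=-\Delta/4$ and $\tau(\theta_k)\ge\Delta/4$ for all $k\ge2$.

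*Step 5: perturbation.* Consider observed-data distributions close to the one constructed. The complete-case start and the first two updates vary continuously, because at these points $g_r>0$ wherever $g_r^*>0$, and new observed values have small mass. As in §S1.2, EM still maps $N$ into its relative interior. The control arm has little incomplete mass, so all its iterates stay close to its complete-case fit. Hence $\tau(\theta_k)\ge\Delta/8$ for all $k\ge2$, throughout an open neighbourhood of observed-data distributions.

Within the outcome-independent model, the strictly positive distributions satisfying Assumption 4 form an open dense set. Those close enough to our construction satisfy Assumption 3 and have $\tau<0$. They satisfy Assumption 1 when the potential outcomes are generated independently of $A$ given $X$. This proves (ii), and (iii) follows from the law of large numbers. Finally, $N$ contains a local maximum and excludes the truth, which is the only global maximum by Assumption 4. This proves (i). ∎

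### S1.4 Proof of Proposition 3(a) and (b)

For (a), choose $b\in(c_3,1-1/e)$. Let $X_1,X_2\in\{0,1,2\}$, and let $Z=X_1+X_2$ modulo $3$. Give the cells with $Z=0,1,2$ masses proportional to $1$, $1-\eta$ and $\eta$, and let $Y=I(Z=2)$. A record is complete with probability $b$. Otherwise it has pattern $r=(0,1)$ if $Z=0$, and pattern $s=(1,0)$ if $Z\ne0$.

Fill pattern $r$ into $Z=1$ and pattern $s$ into $Z=0$. For small $\eta$, the resulting fixed point has $\pi>c$. At this point, indexing cells by $Z$,
$$
\omega_r(0)=1-(1-b)\eta,\qquad\omega_s(1)=\frac{1-\eta}{1-(1-b)\eta},\qquad\omega_s(2)=\frac1{1-b}.
$$
Let $\theta$ approach the fixed point with $h=h^\circ$ and all entries of $q$ positive. Then $\theta$ is admissible, the floor is inactive, and $h'\to h^\circ$. Hence $D(\theta')-D(\theta)$ tends to $-\sum_x(q_r^*\log\omega_r+q_s^*\log\omega_s)$, which equals
$$
\frac{1-b}2\,\eta\,\{1+\log(1-b)\}+O(\eta^2).
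$$
This is positive for small $\eta$, because $1-b>1/e$.

For (b), take Example 1 with $b\in(c_3,1/2)$ and two unused outcome levels. For the wrong filling, $\omega=b/(1-b)<1$ at every vacant pair, and $\pi=b>c$. Lemma S1 gives a set $N$ that excludes the truth and on which the floor is inactive. Perturb the distribution slightly so that it is strictly positive and satisfies Assumption 4. By §S1.2, EM cannot leave $N$, which contains both admissible starts and a spurious maximum. ∎
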